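# A Symmetry-Based Criterion for Causal Discovery and Inference When Every Pair of Variables Is Confounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional causal models are usually identified through the independence of their noise terms, which latent confounders destroy. We show that independence can be dropped altogether if the noise vector has the same distribution as its negative. Every pair of variables may then be confounded, with any strength, and one observational distribution suffices. For heteroscedastic models with generic regression functions, we prove that a variable is a sink exactly when the density is symmetric along at least one line parallel to its axis. This identifies the causal order, and also the graph when each equation has a single noise term. For smooth mechanisms that are only assumed to increase in the noise, the true graph is generically the sparsest one that fits, and is unique up to the order of a terminal clique. We also give a complete graphical criterion for causal effects in this nonparametric class. For generic mechanisms, the counterfactuals of an intervention on $X_k$ are identified if and only if every child of $k$ lacks at least one parent of $k$.

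## 1 Introduction

Learning causal relations from observational data almost always rests on independence. Constraint-based methods read the graph from conditional independences (Spirtes et al., 2001). Functional causal models orient an edge by requiring the noise to be independent of the cause (Shimizu et al., 2006; Hoyer et al., 2008). Causal effects are computed from the independences that survive confounding, or from an exogenous instrument. When hidden variables act on everything that is measured, none of these tools applies.

Lin et al. (2025) exploited a different property of the noise, namely its symmetry. In their heteroscedastic symmetric noise model (HSNM), the score has zero skewness in the coordinate of a sink. Their algorithm, SkewScore, tolerated latent confounders in simulations. They proved this robustness for two observed variables and a sufficiently strong causal effect, and left multiple confounders and general latent structures open.

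In this work, we show that symmetry can replace independence entirely. To see why this is possible, consider

$$W=N_1,\qquad X=W^2+N_2,\qquad Y=f(X)+N_3,$$

where $N=(N_1,N_2,N_3)$ has a smooth positive density and $N\overset{d}{=}-N$. All three pairs may be confounded, so $W$ is not a valid instrument. The conditional median of $Y$ is $M(w,x)=f(x)+\mu(w,x-w^2)$, where $\mu$ is the conditional median of $N_3$ given $(N_1,N_2)$. The bias $\mu$ is unknown, but it is odd. Hence, for $x\ge0$,

$$f(x)=\tfrac12\big[M(\sqrt x,x)+M(-\sqrt x,x)\big],\qquad f(-x)=M(0,x)+M(0,-x)-f(x).$$

Each formula pairs a unit with its *twin*, the unit with the opposite noise vector, and the confounding cancels.

We develop this observation into an identification theory for arbitrary directed acyclic graphs (DAGs). Theorem 1 recovers the causal order in the multivariate confounded HSNM, with no lower bound on the strength of the effects. Theorem 2 recovers the graph of a location-scale model. Theorem 3 recovers the graph without a functional form. Theorem 4 determines exactly which counterfactuals are identified. Genericity is required only of the true model, and competing models range over the whole class. To our knowledge, these are the first such results in which both the mechanisms and the joint noise law are nonparametric and no variable is exogenous.

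## 2 Related Work

**Heteroscedastic Noise Models.** Immer et al. (2023), Strobl and Lasko (2023) and Xia et al. (2026) prove identifiability results for location-scale models with independent noise. Recognizing sinks by symmetry is the idea of Lin et al. (2025), who remove them one at a time as in Rolland et al. (2022). Their bivariate robustness result allows an asymmetric confounder but needs a strong effect, so it is complementary to ours.

**Latent Confounders.** Most results require some pairs of variables to be unconfounded. This applies to the do-calculus (Shpitser and Pearl, 2006), nonlinear additive models (Maeda and Shimizu, 2021; Ashman et al., 2023), and linear models with general confounding (Tramontano et al., 2024). Existing treatments of dense confounding use a pervasive factor structure (Agrawal et al., 2023), or auxiliary variables uncorrelated with the errors (Zou et al., 2026). The closest work is Li et al. (2024), who identify the graph when the errors are additive and jointly Gaussian and the mechanisms grow sublinearly. Park and Gupta (2012) use a Gaussian copula to correct a regression for endogeneity. We keep only the symmetry of these Gaussian assumptions.

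**Monotone Models and Symmetric Errors.** Counterfactuals in monotone models have been identified with exogenous instruments or adjustment sets (Imbens and Newey, 2009; Nasr-Esfahany et al., 2023). Torgovitsky (2015) and D'Haultfœuille and Février (2015) show that a binary instrument can suffice. In our proofs, a unit and its twin play a role similar to the two instrument values. Cancelling a bias through joint symmetry has a precedent in selection models with exogenous regressors (Chen and Zhou, 2010). We also use standard transversality, the transform of Rosenblatt (1952), Lie brackets as in Chow (1939), and the count of Taylor coefficients behind Hilbert's thirteenth problem (Hilbert, 1902).

## 3 Problem Setup and Preliminaries

**Symbols and notations.** Let $G$ be a DAG on $[d]=\{1,\dots,d\}$. We write $\mathrm{pa}(j)$ and $\mathrm{ch}(j)$ for parents and children, and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. A set $A$ is *ancestral* if it contains the parents of its members. The induced subgraph is $G_A$, and the density of $X_A$ is $p_A$. The $k$th unit vector is $\delta_k$, and $\partial_k$ is the $k$th partial derivative. Smooth means $C^\infty$, and an $m$-jet is a Taylor polynomial of degree $m$. A random vector $V$ is *symmetric* if $V\overset d=-V$. Primes mark the objects of a competing model.

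### 3.1 Jointly Symmetric Noise Models

We study two classes. The *confounded HSNM* is

$$X_j=f_j(X_{\mathrm{pa}(j)})+U_j+\sigma_j(X_{\mathrm{pa}(j)})N_j,\qquad (U,N)\text{ symmetric},\tag{1}$$

with smooth $f_j$ and smooth $\sigma_j>0$. The *monotone model* is

$$X_j=h_j(X_{\mathrm{pa}(j)},N_j),\qquad N\text{ symmetric},\tag{2}$$

where $h_j$ is smooth and maps its last argument onto $\mathbb R$ with positive derivative. Model (1) with $U=0$ belongs to both classes, and we call it the *location-scale model*. No independence is assumed in any of these models.

Equation (1) is the structural equation in the multivariate confounding experiments of Lin et al. (2025). Its symmetry condition holds if $U=\phi(Z)$ for an odd map $\phi$ and a symmetric latent vector $Z$ of any dimension, with $N$ symmetric and independent of $Z$. Latent variables with arbitrary distributions may also act on the noise covariance: $N=B(Z)\xi$ is symmetric whenever $\xi$ is symmetric and independent of $Z$.

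In (2), the marginal laws of the $N_j$ can be absorbed into the $h_j$. The assumption then concerns only the copula. It holds for the independence copula and for all Gaussian and Student copulas. Without it, the empty graph would fit every smooth distribution.

Every model, true or competing, is required to satisfy the following.

**Assumption 1 (Regularity).** Let $A$ be any ancestral set of the model's graph. In (2), $N_A$ has a smooth positive density. In (1), $N_A$ has a conditional density $g_A(\cdot\mid U)$, and

$$q_A(r;s):=\mathbb E\Big[g_A\Big(\frac{r-U_A}{s}\,\Big|\,U\Big)\Big]\prod_{j\in A}s_j^{-1}$$

is smooth and positive on $\mathbb R^A\times(0,\infty)^A$. Division is coordinatewise.

### 3.2 Twins and Generic Models

In model (2), let $\psi_j(x_{\mathrm{fa}(j)})$ be the inverse of $h_j$ in its last argument. Then $\Psi=(\psi_1,\dots,\psi_d)$ is a triangular diffeomorphism of $\mathbb R^d$, and $N=\Psi(X)$.

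**Definition 1.** The *twin* of $x$ is $\iota(x):=\Psi^{-1}(-\Psi(x))$.

The following facts are proved in Appendix A.

**Fact 1.** *In model (1), for every ancestral $A$, we have $p_A(x)=q_A(x-f(x);\sigma(x))$ and $q_A(-r;s)=q_A(r;s)$. Here $f=(f_j)_{j\in A}$ and $\sigma=(\sigma_j)_{j\in A}$.*

**Fact 2.** *In model (2), number the nodes in any topological order. Then $y=\iota(x)$ is the unique solution of*

$$\int_{-\infty}^{y_j}p(t\mid y_{<j})\,dt=\int_{x_j}^{\infty}p(t\mid x_{<j})\,dt,\qquad j=1,\dots,d,\tag{3}$$

*where $p(\cdot\mid x_{<j})$ is the conditional density of $X_j$ given its predecessors.*

Thus twins can be computed from the data distribution and an order, without knowing the noise.

**Definition 2.** Fix any model and any $\varepsilon>0$. In the $j$th equation, replace $N_j$ by $N_j-b_j(X_{\mathrm{pa}(j)})$, where

$$b_j(z)=\varepsilon\exp(-|z|^2)\sum_\alpha\theta_{j\alpha}\frac{z^\alpha}{\alpha!}.$$

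The sum is over all multi-indices, and the $\theta_{j\alpha}$ are independent and uniform on $[-1,1]$. A property holds for *generic mechanisms* if it holds for almost every $\theta$, whatever the initial model and $\varepsilon$.

This perturbation and each of its derivatives are $O(\varepsilon)$. It keeps the noise law fixed. In (1) it changes only the $f_j$, and in (2) it replaces $\psi_j$ by $\psi_j+b_j$.

Theorem 3 also uses *generic noise*. This means adding to the density of $N$ an arbitrarily small random combination of symmetric bump functions, as specified in Appendix E.

## 4 Causal Discovery with the Symmetry-Based Criterion

### 4.1 Identification of the Causal Order

Without confounding, the conditional density of a sink is symmetric for every value of the other variables. Confounding can destroy this property, but it survives at the value where all other residuals vanish. We show that a non-sink has no such value.

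**Assumption 2 (Non-flat noise).** For every ancestral $A$, every $j\in A$ and every $(r,s)$, some derivative $\partial_{r_j}^{\,i}q_A(r;s)$ with $i\ge1$ is nonzero.

This holds when $q_A$ is analytic and nonconstant along each coordinate line in $r$. For example, it holds for every law of $U$ when the $N_j$ are Gaussian or Student variables, independent of each other and of $U$.

**Theorem 1.** *Let $X$ follow model (1) with generic mechanisms, under Assumption 2. For every ancestral set $A$ and every $k\in A$, the following are equivalent.*

1. *The node $k$ is a sink of $G_A$.*
2. *There is a point $x$ such that $p_A(x+t\delta_k)=p_A(x-t\delta_k)$ for all $t$.*
3. *There is a point at which the score $\partial_k\log p_A$ and all its even-order derivatives in $x_k$ vanish.*

*Moreover, if any model (1) on a DAG $G'$ generates the same distribution, then every topological order of $G'$ is a topological order of $G$.*

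The proof is in Appendix B. Removing sinks in all possible ways produces exactly the topological orders of $G$, so all ancestral relations are identified. Some exceptional set is unavoidable, since a Gaussian density is symmetric along every line.

### 4.2 Identification of the Graph

Each residual $\psi_j$ changes sign when $x$ is replaced by its twin. We next show that the residuals account for all functions with this property.

For a node $i$, put $D_i=\{i\}\cup\mathrm{ch}(i)$ and $c=|\mathrm{ch}(i)|$. Define vector fields on the noise space by

$$V_1(e)=(\partial_i\Psi)(\Psi^{-1}(e)),\qquad V_0(e)=V_1(-e),\qquad V_{n+1}=[V_0,V_n]\quad(n\ge1),\tag{4}$$

where $[\cdot,\cdot]$ is the Lie bracket. Their components outside $D_i$ vanish. Let $\Delta_i$ be the determinant of $V_0,\dots,V_c$ in the coordinates $D_i$.

**Assumption 3 (Non-degeneracy).**

(a) For every $i$, $\Delta_i$ is nonzero on a dense set.

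(b) If $R\subseteq[d]$ contains a directed path from $j$ to $o$, the $(o,j)$ entry of $(\partial\Psi_R/\partial x_R)^{-1}$ is not identically zero.

For additive noise and a single child $k$, we have $\Delta_i(\Psi(x))=\partial_if_k(\iota(x))-\partial_if_k(x)$. Part (a) then says that a unit and its twin have different slopes. Part (b) excludes exact cancellation between paths, and is used only for the necessity statement in Theorem 4(2).

**Proposition 3.** *Generic mechanisms satisfy Assumption 3.*

**Lemma 4.** *Under Assumption 3(a), let $\varphi$ be a smooth function of $x_S$ with $\varphi\circ\iota=-\varphi$. Then $\varphi$ is a smooth odd function of the residuals $\psi_k$ with $\mathrm{fa}(k)\subseteq S$.*

Any supergraph of $G$ also fits the data. As usual, identifying $G$ therefore means identifying it as the smallest graph that fits.

**Theorem 2.** *Let $X$ follow a location-scale model on $G$ with generic mechanisms, under Assumption 2. A location-scale model on a DAG $G'$ can generate the same distribution if and only if $G'$ contains every directed edge of $G$.*

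These three results are proved in Appendices C and D.

We now drop the location-scale form. Call $K$ a *terminal clique* if each node of $K$ is adjacent to every other node of $G$ and has no child outside $K$. A union of terminal cliques is a terminal clique, so there is a largest one, $K(G)$, which may be empty.

**Theorem 3.** *Let $X$ follow model (2) on $G$ with generic noise, under Assumption 3(a). Suppose that any model (2) on a DAG $G'$ generates the same distribution.*

1. *The skeleton of $G'$ contains the skeleton of $G$.*
2. *If the skeletons are equal, then $G'$ and $G$ agree on every edge that does not join two nodes of $K(G)$.*

*In particular, if $|K(G)|\le1$, then $G$ is the unique sparsest DAG that fits.*

The proof is in Appendix E. The exception for $K(G)$ is necessary whenever the conditional quantile functions are smooth: its nodes can be generated in any order, from their conditional quantiles given all predecessors and fresh independent noise.

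A condition on the noise is also necessary, because independent noise leaves Markov equivalent graphs indistinguishable in this class. Theorem 3 thus shows that generic symmetric confounding orients edges that cannot be oriented in its absence.

### 4.3 Algorithm

The results give the following population-level procedure.

> **Algorithm 1.** Input: the distribution of $X$.
>
> 1. Set $A=[d]$ and let $\pi$ be the empty list.
> 2. While $A\neq\emptyset$, find $k\in A$ satisfying condition 2 of Theorem 1, prepend it to $\pi$, and remove it from $A$.
> 3. Compute $\iota$ from (3) in the order $\pi$.
> 4. For each $j$, return as $\mathrm{pa}(j)$ the smallest set $B$ of predecessors for which some smooth $\varphi(x_j,x_B)$ satisfies $\partial_j\varphi>0$ and $\varphi\circ\iota=-\varphi$.

Steps 1 and 2 return a causal order under Theorem 1. Steps 3 and 4 are valid in model (2) under Assumption 3(a), once an order is known. Indeed, $B=\mathrm{pa}(j)$ works with $\varphi=\psi_j$. If $\mathrm{pa}(j)\not\subseteq B$, Lemma 4 makes $\varphi$ a function of the predecessors' residuals, so $\partial_j\varphi=0$.

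## 5 Identification of Causal Effects and Counterfactuals

Consider model (2) on a known graph $G$, and an intervention that sets $X_T=t$. The *counterfactual* of a unit $x$ is the unique point $x^*=x^*(x,t)$ with

$$x^*_T=t,\qquad \psi_j(x^*)=\psi_j(x)\quad(j\notin T).\tag{5}$$

The interventional distribution is the law of $x^*(X,t)$. A quantity is *identified* if it is the same in all models (2) on $G$ that generate the observed distribution.

Call an edge $k\to j$ *shielded* if $\mathrm{pa}(k)\subseteq\mathrm{pa}(j)$. Let $C(j)$ be the set of parents of $j$ whose edge to $j$ is shielded.

**Theorem 4.** *Under Assumption 3, the following hold for every noise law allowed in model (2).*

1. *Monotone mechanisms on $G$ with residuals $\psi'_j$ generate the observed distribution from some symmetric noise if and only if $\psi'_j=\chi_j(\psi_j,\psi_{C(j)})$ for smooth odd functions $\chi_j$.*
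2. *Let $o\notin T$, and let $R$ consist of $o$ and all nodes with a directed path to $o$ that contains no node of $T$. The function $(x,t)\mapsto x^*_o$ is identified if and only if no shielded edge leads from $T$ into $R$.*
3. *The interventional distributions of $X$, for all $t$, are identified if and only if no shielded edge leads from $T$ to its complement.*

The proof is in Appendix F. For a single treatment $X_k$, all counterfactuals are identified exactly when every child of $k$ lacks some parent of $k$.

Two cases show the reach of the criterion. If the skeleton has no triangles, every intervention on non-root nodes is identified. If one variable $W$ causes treatments $X_1,\dots,X_m$, which cause $Y$, and $W$ is not a parent of $Y$, then their joint effect is identified for every $m$. This holds although $W$ is confounded with all the other variables.

## 6 Case Study: The Latent-Confounded Triangle

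For additive mechanisms, the twin is identified without an order and without genericity. Call a model *additive* if

$$X_j=c_j+\sum_{k\in\mathrm{pa}(j)}f_{jk}(X_k)+N_j,$$

with real-analytic $f_{jk}$ and symmetric $N$.

**Proposition 5.** *Suppose the noise density of an additive model has a unique maximizer, with nonsingular Hessian. Then every additive model with the same distribution, on any DAG, has the same twin map.*

The proof is in Appendix G. Now consider the triangle of Lin et al. (2025),

$$X=\phi_0(Z)+N_0,\qquad Y=\lambda f(X)+\phi_1(Z)+\sigma(X)N_1,$$

with $(Z,N_0,N_1)$ symmetric and $\phi_0,\phi_1$ odd. Their guarantee needs $\lambda$ above a threshold. Under Assumption 2, Theorem 1 gives the direction for generic mechanisms, for any $\lambda$ and $\sigma$.

If $\sigma$ is constant and Proposition 5 applies, the exceptions are explicit. The twin is

$$\iota(x,y)=\big(-x,\ \lambda[f(x)+f(-x)]-y\big).$$

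In a backward model, the second coordinate of the twin depends on $y$ alone. So, for every $\lambda\neq0$, no backward additive model exists unless $f-f(0)$ is odd. In that remaining case $(X,Y-\lambda f(0))$ is itself symmetric, and confounding can explain all the dependence. In particular, every quadratic $f$ is covered, including those for which SkewScore fails in the Gaussian example of Lin et al.

## 7 Conclusion

We showed that joint symmetry of the noise identifies causal orders, graphs and counterfactuals when every pair of variables may be confounded. We also determined exactly which counterfactuals it leaves open. The results concern population distributions, and we provide no finite-sample guarantees or experiments. Testing symmetry along a single line will be harder than estimating an average skewness. For model (1) with both a nonzero $U$ and nonconstant scales, we identify the ancestral relations only. Its direct effects, and sensitivity to departures from symmetry, remain open.

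## A Proofs of Supporting Facts and Lemmas

**Proof of Fact 1.** Given $U$, the map $x\mapsto(x-f(x)-U_A)/\sigma(x)$ is a triangular diffeomorphism of $\mathbb R^A$. It sends $X_A$ to $N_A$ and has Jacobian $\prod_j\sigma_j(x)^{-1}$. Changing variables and averaging over $U$ gives the formula. The same computation with $f=0$ and $\sigma=s$ shows that $q_A(\cdot;s)$ is the density of the symmetric vector $(U_j+s_jN_j)_{j\in A}$. Being continuous, it is even. ∎

**Proof of Fact 2.** The coordinate $\iota_j$ depends only on $x_{\le j}$, and $x_j\mapsto\iota_j(x)$ is a decreasing diffeomorphism of $\mathbb R$. Since $N_{\le j}$ is symmetric, $\iota_{\le j}$ preserves the law of $X_{\le j}$. Thus, with $y=\iota(x)$,

$$p_{\le j}(x_{\le j})=p_{\le j}(y_{\le j})\prod_{k\le j}|\partial_k\iota_k(x)|.$$

Dividing by the same identity for $j-1$ gives $p(x_j\mid x_{<j})=p(y_j\mid y_{<j})\,|\partial_j\iota_j(x)|$. Integrating in $x_j$ gives (3). The integrals are at most one for every conditioning value, by continuity and Fatou's lemma. The left side is strictly increasing in $y_j$, so (3) determines $y$ recursively. ∎

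Let $\Theta$ be the cube of coefficients in Definition 2, with the product topology and measure.

**Lemma 6.** *Let $n\ge0$. Let $J:\Theta\times\mathbb R^n\to\mathbb R^{n+1}$ be continuous, with continuous first partial derivatives. For almost every $\theta$, there is no $x$ at which $J(\theta,x)=0$ and the partial derivatives of $J$ in $\theta$ span $\mathbb R^{n+1}$.*

**Proof.** Choose $n+1$ coordinates of $\theta$, and consider the zeros of $J$ at which the corresponding Jacobian is invertible. Their projection to $\Theta$ is $\sigma$-compact, hence measurable. Fix the other coordinates, and ignore the null boundary of the remaining cube. By the implicit function theorem, the chosen coordinates are locally a $C^1$ function of $x\in\mathbb R^n$ on this zero set. They therefore lie in a null subset of $\mathbb R^{n+1}$. Apply Fubini's theorem and take the union over the countably many choices of coordinates. ∎

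The map $\theta\mapsto b_j$ is linear and continuous into $C^\infty$. The inverse of the perturbed $\Psi$ is obtained by composing the functions $h_j(x_{\mathrm{pa}(j)},e_j-b_j(x_{\mathrm{pa}(j)}))$. Hence all maps to which we apply Lemma 6 have the required regularity.

## B Proof of Theorem 1

**1 implies 2.** This step holds in every model (1). Let $x^0$ solve $x_j=f_j(x_{\mathrm{pa}(j)})$ for $j\in A$. If $k$ is a sink of $G_A$, no $f_j$ or $\sigma_j$ with $j\in A$ depends on $x_k$. By Fact 1,

$$p_A(x^0+t\delta_k)=q_A(t\delta_k;\sigma(x^0)),$$

which is even in $t$.

**2 implies 3.** The odd-order derivatives of the even function $t\mapsto\log p_A(x+t\delta_k)$ vanish at zero.

**3 implies 1.** Fix $A$ and an edge $k\to j$ in $G_A$. We show that condition 3 fails for almost every $\theta$. The perturbed model has residuals $r^\theta_l(x)=x_l-f_l+\sigma_lb_l$. For $i\ge0$, put

$$w_i(\theta,x)=(\partial_{r_j}^{\,i}\log q_A)\big(r^\theta(x);\sigma(x)\big).$$

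Then $w_0=\log p_A$.

Suppose that condition 3 holds at $(\theta,x)$, so all odd-order $x_k$-derivatives of $w_0$ vanish there. By Assumption 2, $w_i(\theta,x)\ne0$ for some $i\ge1$. Let $i\ge1$ be the smallest index for which $t\mapsto w_i(\theta,x+t\delta_k)$ has a nonzero Taylor series at zero, and let $\nu$ be its order of vanishing.

All odd-order $x_k$-derivatives of $w_{i-1}$ vanish at $(\theta,x)$. This is condition 3 if $i=1$, and follows from minimality if $i>1$. Therefore $(\theta,x)$ is a zero of

$$J_{i,\nu}=\big(\partial_k^{\,2\nu+2n+1}w_{i-1}\big)_{n=0,\dots,|A|}\in\mathbb R^{|A|+1}.$$

Varying $b_j$ in a direction $\beta$ changes $w_{i-1}$ at the rate $w_i\sigma_j\beta$. Since $k\in\mathrm{pa}(j)$, the directions spanned by the coordinates of $\theta$ include

$$\beta(z)=\exp(-|z_{\mathrm{pa}(j)}|^2)\,P(z_k-x_k)$$

for every polynomial $P$. On the line $z=x+t\delta_k$, the rate equals $t^\nu\omega(t)P(t)$, where $\omega$ is smooth and $\omega(0)\ne0$. Any finite set of its Taylor coefficients of order at least $\nu$ can be prescribed by choosing $P$. Hence the $\theta$-derivatives of $J_{i,\nu}$ span $\mathbb R^{|A|+1}$.

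By Lemma 6, $\theta$ lies in a null set that depends only on $(A,k,j,i,\nu)$. There are countably many such tuples, which proves the equivalence.

**Competing models.** Take a topological order of $G'$. Suppose that an initial segment $A$ is ancestral in $G$, as is true for $A=[d]$. Its last node $k$ is a sink of $G'_A$, so condition 2 holds by the first step. Hence $k$ is a sink of $G_A$, and $A\setminus\{k\}$ is ancestral in $G$. By induction every initial segment is ancestral in $G$, so the order is topological for $G$. ∎

## C Proof of Proposition 3

**Part (a).** Fix a node $i$ and a point $x$, and put $F(\theta)=\Delta_i(\Psi(x))$ in the perturbed model. If $c=0$, then $F=\partial_i\psi_i(\iota(x))>0$. So assume $c\ge1$.

Consider a value of $\theta$ at which $y=\iota(x)$ satisfies $y_i\neq x_i$. Put $e=\Psi(x)$. For each $k\in\mathrm{ch}(i)$, add to $b_k$ the function

$$\beta_k(z)=\exp(-|z_{\mathrm{pa}(k)}|^2)\,(z_i-y_i)^{c+1}\sum_{n=1}^c t_{kn}(z_i-x_i)^n.$$

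This moves finitely many coordinates of $\theta$ linearly in $t$. The formulas remain meaningful outside the cube. The perturbation leaves $\Psi(x)$ and the $c$-jet of $\Psi$ at $y$ unchanged. So it also leaves $e$, $y$ and the $(c-1)$-jet of $V_0$ at $e$ unchanged. The diagonal of the triangular matrix $D\Psi(x)$ does not change either. By the chain rule, $F$ is therefore a polynomial in $t$. We show that this polynomial is nonzero.

Let $1\le n\le c$. By (4), $V_n$ is the $(n-1)$-fold derivative of $V_1$ along $V_0$, plus terms containing only lower-order derivatives of $V_1$. Since $V_1=\partial_i\Psi\circ\Psi^{-1}$, the vector $V_n(e)$ involves derivatives of $\Psi$ at $x$ up to order $n$. Those of order $n$ enter only through the summand

$$D^{n-1}\partial_i\Psi(x)[v,\dots,v],\qquad v=D\Psi(x)^{-1}V_0(e).$$

The components of $V_0$ that precede $i$ in a topological order vanish. Triangularity gives $v_i=\partial_i\psi_i(y)/\partial_i\psi_i(x)>0$. Consequently,

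$$V_n(e)=a_n+n!\,v_i^{\,n-1}(x_i-y_i)^{c+1}\sum_{k\in\mathrm{ch}(i)}\exp(-|x_{\mathrm{pa}(k)}|^2)\,t_{kn}\,\delta_k,$$

where $a_n$ depends only on the $t_{kl}$ with $l<n$. As $(t_{kn})_k$ varies, $V_n(e)$ sweeps out a translate of $\mathbb R^{\mathrm{ch}(i)}$, while $V_0(e),\dots,V_{n-1}(e)$ stay fixed.

The span of these earlier vectors has dimension at most $c$. It contains $V_0(e)$, whose $i$th component is nonzero. If it contained the whole translate, it would also contain $\mathbb R^{\mathrm{ch}(i)}$ and have dimension $c+1$. So we can choose the coefficients successively, for $n=1,\dots,c$, to make $V_0(e),\dots,V_c(e)$ independent. The polynomial is nonzero.

Thus some partial derivative of $F$, possibly of order zero, is nonzero at $\theta$. If $F(\theta)=0$, then some partial derivative $J$ of $F$ vanishes at $\theta$ and has a nonzero first derivative there. Lemma 6 with $n=0$, applied to these countably many $J$, shows that such $\theta$ form a null set.

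It follows that, for almost every $\theta$, we have $\Delta_i(\Psi(x))\neq0$ at every rational $x$ with $\iota_i(x)\ne x_i$. The set $\{\iota_i(x)\ne x_i\}$ is open and dense, because $\iota_i$ is decreasing in $x_i$. Since $\Psi$ is a diffeomorphism, (a) follows.

**Part (b).** At $x=0$, the diagonal of $D\Psi$ does not depend on $\theta$. Each entry $\partial_l\psi_k(0)$ with $l\in\mathrm{pa}(k)$ is shifted by $\varepsilon$ times its own coordinate of $\theta$. The $(o,j)$ entry of $(\partial\Psi_R/\partial x_R)^{-1}$ is a polynomial in these entries, with one distinct nonzero monomial for each directed path from $j$ to $o$ in $R$. It is therefore nonzero almost surely. ∎

## D Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** The function $\chi=\varphi\circ\Psi^{-1}$ is smooth and odd, so $\nabla\chi$ is even. Fix $i\notin S$ and use the fields (4) for this node. Since $\partial_i\varphi=0$, we have $V_1\chi=0$. Also,

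$$(V_0\chi)(e)=\nabla\chi(e)\cdot V_1(-e)=(V_1\chi)(-e)=0.$$

A function annihilated by two vector fields is annihilated by their bracket. Hence $V_n\chi=0$ for all $n$. Where $\Delta_i\ne0$, this gives $\partial_k\chi=0$ for all $k\in D_i$. By density, the same holds everywhere.

So $\chi$ depends only on the coordinates $k$ that lie in no $D_i$ with $i\notin S$. These are exactly the $k$ with $\mathrm{fa}(k)\subseteq S$. ∎

**Lemma 7.** *Suppose Assumption 3(a) holds. Let $S$ be ancestral in $G'$, and let the residuals of a model (2) on $G'$ satisfy $\psi'_j\circ\iota=-\psi'_j$ for $j\in S$. Then $\mathrm{pa}(j)\subseteq\mathrm{pa}'(j)$ for all $j\in S$.*

**Proof.** By Lemma 4, $\psi'_j=\chi_j\circ\Psi$, where $\chi_j$ depends only on coordinates $k$ with $\mathrm{fa}(k)\subseteq\mathrm{fa}'(j)$. Each such $k$ belongs to $\mathrm{fa}'(j)\subseteq S$. The matrix $(\partial_k\chi_j)_{j,k\in S}$ is therefore triangular in a topological order of $G'$. It is invertible, because the gradients of the $\psi'_j$ are linearly independent. Hence $\partial_j\chi_j\ne0$, which forces $\mathrm{fa}(j)\subseteq\mathrm{fa}'(j)$. ∎

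**Proof of Theorem 2.** If $G'\supseteq G$, the true model is also a model on $G'$. Conversely, suppose a location-scale model on $G'$ generates the distribution. By Theorem 1, the two graphs share a topological order. By Fact 2, the two models have the same twin map. Hence $\psi'_j\circ\iota=-\psi'_j$ for all $j$. Proposition 3 and Lemma 7 with $S=[d]$ give $G\subseteq G'$. ∎

## E Proof of Theorem 3

We first define generic noise. For each closed ball with rational centre and radius, choose a countable $C^\infty$-dense family of nonnegative smooth functions $\zeta$ supported in that ball. Enumerate all their symmetrizations $\zeta(e)+\zeta(-e)$ as $\gamma_1,\gamma_2,\dots$. Choose constants $c_l>0$, as small as desired, such that $\sum_lc_l\gamma_l$ converges absolutely in every Schwartz seminorm. Given the density $g$ of $N$, put

$$g^\eta\propto g+\sum_l\eta_lc_l\gamma_l,$$

where the $\eta_l$ are independent and uniform on $[0,1]$. This density is symmetric and satisfies Assumption 1. A property holds for *generic noise* if it holds for almost every $\eta$, whatever $g$ is. The maps $\Psi$ and $\iota$ stay fixed.

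**Lemma 8.** *Fix $S\subseteq[d]$ with $n=|S|\ge2$. The following holds for generic noise. Suppose that $X_S$ has a smooth density. Let $\Psi'$ be a smooth diffeomorphism of $\mathbb R^S$, each of whose components omits at least one variable, and suppose that $\Psi'(X_S)$ is symmetric. Then $\Psi'(\iota(x)_S)=-\Psi'(x_S)$ for all $x\in\mathbb R^d$.*

**Proof.** The map $\iota'=\Psi'^{-1}\circ(-\Psi')$ preserves the law of $X_S$ and has exactly one fixed point. Let $\mathcal O$ be the open set of pairs $(x,v)\in\mathbb R^d\times\mathbb R^S$ for which $x_S$, $\iota(x)_S$ and $v$ are pairwise distinct.

It suffices to show that, for almost every $\eta$, no admissible $\Psi'$ has $(x,\iota'(x_S))\in\mathcal O$ for any $x$. Indeed, both $\iota(x)_S\ne x_S$ and $\iota'(x_S)\ne x_S$ hold on an open dense set. On that set we then have $\iota'(x_S)=\iota(x)_S$, and continuity gives the conclusion.

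By a countable covering, we may work in a neighbourhood of one point $(x^0,v^0)\in\mathcal O$, chosen independently of $\eta$. Put $u^0=x^0_S$, $m=4n^2$ and $L=\binom{m+n}{n}$, the dimension of the space of $m$-jets in $n$ variables.

*Step 1: the jet of the marginal density near $u^0$ can be varied freely.* For a smooth compactly supported $\zeta$, define

$$\rho[\zeta](x_S)=\int\zeta(\Psi(x))\det D\Psi(x)\,dx_{[d]\setminus S}.$$

This function is smooth and compactly supported. Take a small rational ball $B$ with $\Psi(x^0)$ in its interior. Since $(x^0,v^0)\in\mathcal O$, we can arrange that the $S$-projection of $\Psi^{-1}(B)$ avoids $v^0$, and that the $S$-projection of $\Psi^{-1}(-B)$ avoids both $u^0$ and $v^0$.

For $\zeta$ supported in the interior of $B$, the $m$-jet of $\rho[\zeta]$ at $u^0$ is arbitrary. To see this, choose the integrand as a function of $x_S$ times a bump in the other variables. Every such $\zeta$ is a difference of nonnegative smooth functions supported in $B$, and the jet depends linearly and continuously on $\zeta$. So the jets obtained from our dense family span the jet space. The reflected bumps contribute nothing near $u^0$ or $v^0$.

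Hence there is a set $I$ of $L$ indices such that the functions $\rho_l=c_l\rho[\gamma_l]$, $l\in I$, have two properties:

- they vanish near $v^0$;
- their $m$-jets at $u$ form a basis, for every $u$ near $u^0$.

*Step 2: a competitor has too few parameters to follow this variation.* Fix $\eta_l$ for $l\notin I$. If $X_S$ has a smooth density for no value of $\eta_I$, there is nothing to prove. Otherwise its unnormalized density is $\rho=\rho_0+\sum_{l\in I}\eta_l\rho_l$, with a fixed smooth $\rho_0$.

Suppose $\iota'(u)=v$ with $(u,v)$ near $(u^0,v^0)$. Invariance gives $\rho=(\rho\circ\iota')\,|\det D\iota'|$. Near $u$, this reads

$$\sum_{l\in I}\eta_l\rho_l=(\rho_0\circ\iota')\,|\det D\iota'|-\rho_0.$$

Take $m$-jets at $u$ and solve for $\eta_I$. This expresses $\eta_I$ as a smooth function of $u$, $v$ and the derivatives of $\Psi'$ of orders $1,\dots,m+1$ at $u$ and at $v$. The function is defined wherever the two Jacobians are invertible.

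There are finitely many patterns of omitted variables. For each pattern, every component of $\Psi'$ is a function of $n-1$ variables. The number of arguments is therefore at most

$$2n+2n\binom{m+n}{n-1}\le4n\binom{m+n}{n-1}<\frac{m+1}{n}\binom{m+n}{n-1}=L.$$

So $\eta_I$ lies in a finite union of smooth images of lower-dimensional sets, which is null in $\mathbb R^L$.

Finally, the set of exceptional $\eta$ is the projection of a Borel set of tuples $(\eta,\rho,\Psi',\Psi'^{-1},u,v)$ in a Polish space. It is thus analytic, and hence measurable. Fubini's theorem completes the proof. ∎

**Proof of Theorem 3.** Take $\eta$ outside the null sets of Lemma 8 for all $S$. Fix a topological order of $G'$. Call a node *full* if its parents in $G'$ are all of its predecessors. Let $S$ be the initial segment ending at the last node that is not full, with $S=\emptyset$ if all nodes are full. Put $K=[d]\setminus S$.

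Suppose $S\ne\emptyset$. Then $|S|\ge2$, since the first node is full. As $S$ is ancestral in $G'$, the vector $X_S$ has a smooth density, $\Psi'_S$ is a diffeomorphism of $\mathbb R^S$, and $\Psi'_S(X_S)$ is symmetric. The last component of $\Psi'_S$ omits a predecessor, and every other component omits the last variable. Lemmas 8 and 7 give

$$\mathrm{pa}(j)\subseteq\mathrm{pa}'(j)\subseteq S\qquad(j\in S).$$

In all cases, then, $S$ is ancestral in both graphs and $G_S\subseteq G'_S$. Every node of $K$ is adjacent in $G'$ to all other nodes. This proves part 1.

If the skeletons are equal, then $G_S=G'_S$, and all edges between $S$ and $K$ point into $K$ in both graphs. Moreover, $K$ is a terminal clique of $G$, so $K\subseteq K(G)$. This proves part 2. ∎

## F Proof of Theorem 4

**Part 1.** A model on $G$ with the same distribution has the same twin map, by Fact 2. Apply Lemma 4 to $\psi'_j$ with $S=\mathrm{fa}(j)$. By acyclicity, $\mathrm{fa}(k)\subseteq\mathrm{fa}(j)$ holds exactly when $k=j$ or $k\in C(j)$. This gives the stated form.

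Conversely, if $\Psi'=\chi\circ\Psi$ with $\chi$ odd, then $N'=\Psi'(X)=\chi(N)$ is symmetric. For ancestral $A$, the vector $N'_A$ is a diffeomorphic image of $X_A$, so Assumption 1 holds.

**Sufficiency in parts 2 and 3.** All parents of nodes of $R$ lie in $R\cup T$. Hence $x^*_R$ is the unique solution of $\Psi_R(x^*_R,t)=\Psi_R(x)$.

Suppose no shielded edge leads from $T$ into $R$. Then $C(j)\subseteq R$ for all $j\in R$. By part 1, every competitor has $\Psi'_R=\chi_R\circ\Psi_R$, with $\chi_R$ triangular. Each $\chi_j$ is strictly increasing in its first argument, because $\psi_j$ and $\psi'_j$ increase in $x_j$ while $\psi_{C(j)}$ does not involve $x_j$. So $\chi_R$ is injective, and the two models give the same $x^*_R$.

If no shielded edge leaves $T$, this applies to every $o\notin T$. Then $x^*$ is identified, and so is the law of $x^*(X,t)$.

**Necessity in parts 2 and 3.** Let $k\to j$ be shielded, with $k\in T$ and $j\notin T$. Put $\psi'_j=\psi_j+\psi_k$ and keep all other residuals. By part 1, this model generates the observed distribution. Its counterfactual $x^\dagger$ satisfies (5), except that the $j$th equation becomes

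$$\psi_j(x^\dagger)=\psi_j(x)+\psi_k(x)-\psi_k(x^\dagger).\tag{6}$$

The coordinates $x^\dagger_{\mathrm{pa}(k)}$ do not depend on $t_k$, since they precede $k$.

For part 2, take $j\in R$. At $t=x_T$, both counterfactuals equal $x$. Differentiate (5) and (6) in $t_k$ there and subtract. This gives

$$\frac{\partial\Psi_R}{\partial x_R}(x)\,\frac{\partial(x^\dagger_R-x^*_R)}{\partial t_k}=-\partial_k\psi_k(x)\,\delta_j.$$

The set $R$ contains a directed path from $j$ to $o$, of length zero if $j=o$. By Assumption 3(b), $\partial(x^\dagger_o-x^*_o)/\partial t_k\ne0$ for some $x$. So $x^*_o$ is not identified.

For part 3, let $t_k\to\infty$ with the rest of $t$ fixed. Then $\psi_k(x^\dagger)\to\infty$ for every $x$. By (6), $\psi_j(x^\dagger(X,t))\to-\infty$ almost surely. In contrast, $\psi_j(x^*(X,t))=N_j$ for all $t$. The two interventional distributions therefore differ for large $t_k$. ∎

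## G Proof of Proposition 5

In an additive model, $\Psi(x)=\sum_k\Phi_k(x_k)$ for analytic maps $\Phi_k:\mathbb R\to\mathbb R^d$, and $\det D\Psi=1$. The same holds for the competitor. With noise densities $g$ and $g'$, we thus have

$$p=g\circ\Psi=g'\circ\Psi',\qquad p\circ\iota=p.$$

Both $g$ and $g'$ have a unique maximizer with nonsingular Hessian. By symmetry, this maximizer is zero. Hence $\Psi$ and $\Psi'$ both vanish at the mode of $p$, which we translate to the origin. Then $\iota(0)=0$ and $D\iota(0)=-I$.

Put $t=(x-\iota(x))/2$ and $\mu=(x+\iota(x))/2$. Since $t=x+O(|x|^2)$, we can use $t$ as a local coordinate. The identity $\Psi(x)+\Psi(\iota(x))=0$ reads

$$\sum_k\big[\Phi_k(\mu_k+t_k)+\Phi_k(\mu_k-t_k)\big]=0.$$

Its Jacobian in $\mu$ at the origin is $2D\Psi(0)$, so it has a unique local solution $\mu(t)$. The equation is unchanged when a single $t_k$ changes sign. Therefore $\mu(t)$ is even in each coordinate separately. The same is then true of

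$$Q(t):=\Psi'(x)+\Psi'(\iota(x))=\sum_k\big[\Phi'_k(\mu_k+t_k)+\Phi'_k(\mu_k-t_k)\big].$$

Suppose the analytic map $Q$ is not identically zero near the origin. Let $Q_\nu$ be its lowest nonzero homogeneous term. Since $Q(0)=0$ and $Q$ is even, $\nu\ge2$. From $p\circ\iota=p$ and the symmetry of $g'$, we obtain

$$g'(\Psi'(x))=g'(\Psi'(x)-Q(t)).$$

Let $H=\nabla^2g'(0)\,D\Psi'(0)$, which is invertible. Then $\nabla g'(\Psi'(x))=Ht+O(|t|^2)$. Taylor expansion gives $(Ht)\cdot Q_\nu(t)=O(|t|^{\nu+2})$. The left side is homogeneous of degree $\nu+1$, so

$$\sum_kt_k\,(H^\top Q_\nu(t))_k=0.$$

The $k$th summand is odd in $t_k$, and all the others are even in $t_k$. Each summand therefore vanishes. This gives $Q_\nu=0$, a contradiction.

Thus $\Psi'+\Psi'\circ\iota$ vanishes near the origin. It is analytic on $\mathbb R^d$, so it vanishes everywhere. Hence $\iota=\Psi'^{-1}\circ(-\Psi')=\iota'$. ∎
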